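# Abstraction Pathologies in Markov Decision Processes: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tagorti, Scherrer, Buffet and Hoffmann (2013) showed that a Markov decision process (MDP) can have a bounded-parameter abstraction whose value bounds deteriorate under *every* split of one block into two. Their proof examines three refinements numerically. We give a proof with one case and no numerical computation, using two copies of the uniform chain on three states. It holds for every discount rate in $(0,1)$, gives the bounds in closed form, and shows that both become strictly worse at every state. The same argument yields arbitrarily large examples in which every proper refinement, short of the original MDP, is strictly worse.

**Keywords:** Abstraction refinement, Markov decision processes, interval bounds.

## 1 Introduction

An abstraction groups the states of a planning problem into blocks, and the resulting smaller problem is solved to estimate the original values. In classical planning, splitting a block never weakens the estimate. For MDPs, a standard counterpart is the bounded-parameter abstraction of Givan *et al.* (2000). It records an interval for each reward and each block-to-block probability, and returns a lower and an upper bound on the value function.

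Tagorti *et al.* (2013) discovered that splitting can now do harm. Their main result (their Proposition 3) gives an MDP and an abstraction such that every split of one block into two widens the gap between the bounds at some state and narrows it at none. Their example has five states and three possible splits, whose bounds are obtained by running interval value iteration. They also indicate a modification, with discount rate $0.9$, in which the gap widens at every state.

We prove both statements with a single six-state example. From their construction we keep the idea of a one-action model whose coarse abstraction is exact but leaves two equivalent states unmerged. The simplification has two sources. The possible splits are symmetric, so there is only one case. Also, the expected reward after any transition is zero, so the value function is the reward function itself and the refined bounds can be checked by substitution. The only outside result used is Banach's fixed point theorem.

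After the definitions, we briefly reprove the companion pathology for average MDPs. We then give the main proof and extend it to refinements that split several blocks.

## 2 Markov Decision Processes and Abstractions

One action suffices for all our examples. We therefore state the definitions for that case, in which the usual maximum over actions disappears.

**Definition 1.** *A one-action MDP consists of a finite set $S$, a reward function $R:S\to\mathbb R$, a probability distribution $p_s$ on $S$ for each $s\in S$, and a discount rate $\gamma\in[0,1)$.*

For a distribution $q$ and a function $V$ on $S$, write $q\cdot V=\sum_t q(t)V(t)$. The indicator of $D\subseteq S$ is $\mathbf 1_D$. The value function $V^*$ is the unique solution of
$$V^*(s)=R(s)+\gamma\,p_s\cdot V^*\qquad(s\in S).$$
An *abstraction* $\alpha$ is a partition of $S$ into blocks, and $[s]_\alpha$ is the block containing $s$. The *discrete* abstraction has only singleton blocks.

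### 2.1 Refinement of abstractions

**Definition 2.** *An abstraction $\alpha'$ is a refinement of $\alpha$ if each of its blocks lies in a block of $\alpha$. The refinement is proper if $\alpha'\ne\alpha$. It is direct if it is obtained by splitting exactly one block into two nonempty parts.*

## 3 Average MDPs

The average MDP of $\alpha$ has the blocks as its states. The reward of a block $D$ is the mean of $R(s)$ over $s\in D$, and its probability of moving to a block $D'$ is the mean of $p_s(D')$ over $s\in D$. If $V_\alpha$ is its value function, its error is
$$E_\alpha=\frac1{|S|}\sum_{s\in S}\bigl|V_\alpha([s]_\alpha)-V^*(s)\bigr|.$$
The following result is not needed in Section 4.

**Proposition 1** (cf. Tagorti *et al.*, 2013, Proposition 1). *For every $\gamma\in[0,1)$ there are a deterministic MDP, an abstraction $\alpha$ and a direct refinement $\alpha'$ with $E_\alpha<E_{\alpha'}$.*

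*Proof.* Take five absorbing states with rewards $-6,0,0,0,6$. Every block is absorbing too, so each state or block has value equal to its reward divided by $1-\gamma$. Let $\alpha$ have a single block, whose reward is $0$. Let $\alpha'$ separate the first three states from the last two, giving block rewards $-2$ and $3$. Then
$$E_\alpha=\frac{6+6}{5(1-\gamma)}<\frac{4+2+2+3+3}{5(1-\gamma)}=E_{\alpha'}.\qquad\square$$

## 4 Bounded-parameter MDPs

The bounded-parameter abstraction replaces the means by ranges.

**Definition 3.** *A probability distribution $q$ on $S$ is $\alpha$-admissible at $s$ if, for every block $D$ of $\alpha$,*
$$\min_{t\in[s]_\alpha}p_t(D)\;\le\;q(D)\;\le\;\max_{t\in[s]_\alpha}p_t(D).$$

With $q$ ranging over these distributions, define
$$T^+_\alpha V(s)=\max_{t\in[s]_\alpha}R(t)+\gamma\max_q\,q\cdot V,\qquad
T^-_\alpha V(s)=\min_{t\in[s]_\alpha}R(t)+\gamma\min_q\,q\cdot V.$$
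These are the operators of Tagorti *et al.* (2013). An MDP is "compatible" in their sense exactly when, at each state, its reward lies in the range of the block and its transition distribution is admissible.

Each map $V\mapsto q\cdot V$ is $1$-Lipschitz in the supremum norm, so both operators are $\gamma$-contractions. Their unique fixed points are the optimistic bound $V^+_\alpha$ and the pessimistic bound $V^-_\alpha$, which we regard as functions on $S$. The error of the abstraction is the gap
$$G_\alpha=V^+_\alpha-V^-_\alpha.$$

### 4.1 Value bounds under finer abstractions

#### 4.1.1 Splitting one block

The next theorem contains Proposition 3 of Tagorti *et al.* (2013) and its every-state variant.

**Theorem 1.** *For every $\gamma\in(0,1)$ there are a six-state, one-action MDP and a non-discrete abstraction $\alpha$ such that, for every direct refinement $\alpha'$ and every state $s$,*
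$$V^-_{\alpha'}(s)<V^-_\alpha(s)=V^*(s)=V^+_\alpha(s)<V^+_{\alpha'}(s).$$
*In particular, $G_{\alpha'}(s)>G_\alpha(s)$ for all $s$.*

*Proof.* The states form three pairs $A=\{a_1,a_2\}$, $B=\{b_1,b_2\}$ and $C=\{c_1,c_2\}$. A state with index $i$ moves to each of $a_i,b_i,c_i$ with probability $1/3$. The reward is $2$ on $C$ and $-1$ elsewhere, so every distribution $q$ satisfies
$$q\cdot R=3q(C)-1.$$
Let $\alpha=\{A,B,\{c_1\},\{c_2\}\}$. The reward is constant on each block.

*Before the split.* Every state sends mass $1/3$ to $A$ and $1/3$ to $B$. Every $\alpha$-admissible $q$, including $p_s$ itself, must do the same. Hence $q(C)=1/3$ and $q\cdot R=0$. So $R$ solves all three fixed point equations, and $V^-_\alpha=V^*=V^+_\alpha=R$.

*After the split.* Only $A$ or $B$ can be split, and by symmetry we may assume that $\alpha'$ splits $B$. Every $\alpha'$-admissible $q$ still has $q(A)=1/3$.

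A state outside $A$ is alone in its block, so there $q(C)=1/3$ and $q\cdot R=0$. At a state of $A$, each of $b_1,b_2,c_1,c_2$ has the interval $[0,1/3]$. The remaining mass $2/3$ can therefore go entirely to $C$ or entirely to $B$ (Table 1). Thus, at every state $s$,
$$\max_q\,q\cdot R=\mathbf 1_A(s),\qquad \min_q\,q\cdot R=-\mathbf 1_A(s).$$

Put
$$k=\frac{\gamma^2}{3(1-\gamma)},\qquad e=\gamma\mathbf 1_A+k.$$
Since $q(A)=1/3$, every admissible $q$ has $\gamma\,q\cdot e=\gamma^2/3+\gamma k=k$. Consequently
$$T^\pm_{\alpha'}(R\pm e)=R\pm\gamma\mathbf 1_A\pm k=R\pm e.$$
By uniqueness of the fixed points, $V^\pm_{\alpha'}=R\pm e$. Finally, $e\ge k>0$ at every state. $\square$

| Distribution | $A$ | $b_1$ | $b_2$ | $c_1$ | $c_2$ | Expected reward |
|---|---|---|---|---|---|---|
| True, from index 1 | 1/3 | 1/3 | 0 | 1/3 | 0 | $0$ |
| True, from index 2 | 1/3 | 0 | 1/3 | 0 | 1/3 | $0$ |
| Optimistic at $A$ | 1/3 | 0 | 0 | 1/3 | 1/3 | $1$ |
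| Pessimistic at $A$ | 1/3 | 1/3 | 1/3 | 0 | 0 | $-1$ |

*Table 1: Splitting $B$ discards the constraint $q(B)=1/3$ and makes the last two rows admissible.*

The original example is undiscounted and has goal states. Ours can be put in that form. Multiply all transition probabilities by $\gamma$, and send the missing mass $1-\gamma$ to a new goal state of value $0$, kept in its own block. The undiscounted equations at the six other states are then exactly those solved above.

#### 4.1.2 Splitting several blocks

Tagorti *et al.* ask whether it helps to split several blocks at a time. Enlarging the two copies shows that no fixed number of splits avoids the pathology.

**Proposition 2.** *For every $\gamma\in(0,1)$ and $n\ge3$ there are a one-action MDP with $2n$ states and an abstraction $\alpha$, consisting of $n-1$ pairs and two singletons, such that the inequalities of Theorem 1 hold for every proper, non-discrete refinement $\alpha'$.*

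*Proof.* Take $S=\{1,\dots,n\}\times\{1,2\}$. From $(j,i)$, move uniformly to one of the $n$ states with second coordinate $i$. Call the sets $\{j\}\times\{1,2\}$ *pairs*, let $C$ be the last pair, and put $R=n\mathbf 1_C-1$. The blocks of $\alpha$ are the first $n-1$ pairs and the two singletons in $C$.

An $\alpha$-admissible $q$ gives mass $1/n$ to each of the first $n-1$ pairs, hence also to $C$. So $q\cdot R=0$ and $V^\pm_\alpha=V^*=R$.

A proper, non-discrete refinement $\alpha'$ splits some pair $B\neq C$ and leaves $u\ge1$ pairs intact. Let $U$ be the union of the intact pairs. Every $\alpha'$-admissible $q$ has $q(U)=u/n$.

States outside $U$ are alone in their blocks, so there $q\cdot R=0$. At $s\in U$, every singleton block has the interval $[0,1/n]$, so $0\le q(C)\le2/n$. Both ends are attained: start from $p_s$ and spread its mass on $B\cup C$ evenly over $B$, or evenly over $C$. The extremes of $q\cdot R$ at any state $s$ are therefore $\pm\mathbf 1_U(s)$.

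With $k=u\gamma^2/(n(1-\gamma))$ and $e=\gamma\mathbf 1_U+k$, we again have $\gamma\,q\cdot e=k$, and so $T^\pm_{\alpha'}(R\pm e)=R\pm e$. Hence
$$V^\pm_{\alpha'}=R\pm e,\qquad e\ge\frac{\gamma^2}{n(1-\gamma)}>0.\tag{1}$$
$\square$

So far the coarse abstraction has had no error to reduce. A small perturbation removes this feature.

**Corollary 1.** *The rewards in Proposition 2 can be modified so that $0<G_\alpha(s)<G_{\alpha'}(s)$ for every state $s$ and every proper, non-discrete refinement $\alpha'$.*

*Proof.* Add $\varepsilon$ to the reward of each state $(j,1)$, where $0<\varepsilon<\gamma^2/(2n)$. Each operator changes by at most $\varepsilon$ in the supremum norm. By contraction, its fixed point moves by at most $\varepsilon/(1-\gamma)$. By (1), the new gaps satisfy
$$G_\alpha\le\frac{2\varepsilon}{1-\gamma}<\frac{2\gamma^2/n-2\varepsilon}{1-\gamma}\le G_{\alpha'}.$$
Since $p_s$ is admissible at $s$, the fixed point equations also give
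$$G_\alpha(s)\ge\varepsilon\mathbf 1_{S\setminus C}(s)+\gamma\,p_s\cdot G_\alpha.$$
Applied at a state minimizing $G_\alpha$, this shows $G_\alpha\ge0$. It then gives $G_\alpha\ge\varepsilon$ outside $C$, and finally $G_\alpha\ge\gamma\varepsilon(n-1)/n>0$ on $C$. $\square$

## 5 Related Work

Both pathologies reproved here are due to Tagorti *et al.* (2013). Theirs is the only earlier proof we know of in which every direct refinement fails. Their bounded-parameter example has one state fewer than ours, and its two unmerged goal states play the role of $c_1$ and $c_2$. Our proof replaces their three numerical computations, and their separate model for the every-state claim, by one identity valid for all $\gamma\in(0,1)$. Earlier refinement pathologies were found in games by Waugh *et al.* (2009).

Related effects are known for interval abstractions of continuous systems. Dutreix *et al.* (2020) note that a finer partition can give weaker guarantees. Gracia & Lahijanian (2025) explain how intervals on individual blocks admit spurious distributions by omitting constraints on unions of blocks, and they study abstractions that retain such constraints. Table 1 is an instance of this known mechanism. Gracia & Lahijanian (2026) show that interval abstractions built from reachable sets can fail to converge under refinement.

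## 6 Conclusions

Splitting a block can discard the information that its total probability is fixed. Two copies of a uniform three-state chain are enough to make this happen for every direct refinement, with a strict loss in both bounds at every state.

Tagorti *et al.* also ask whether some method can always reduce the error without refining all the way to the original MDP. Corollary 1 gives a negative answer for methods that only refine the partition and use the bounds of Section 4. It does not apply to other kinds of abstraction, such as the game-based one of Kattenbelt *et al.* (2010).
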